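# A short proof of the weak consistency of the recursive Fréchet mean estimator on a hypersphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging spherical data is a routine task in statistics and imaging, and the incremental Fréchet mean estimator (*iFME*) performs it with one geodesic step per sample. The main theorem of Salehian et al. states that *iFME* is weakly consistent for data in a ball of any radius $\phi<\pi/2$, with a variance ratio of at most $(n^p\cos^6\phi)^{-1}$ for some $p\in(0,1]$. We give a short, self-contained proof. The only property of the Fréchet mean that it uses is that it minimizes the Fréchet functional. Uniqueness of the mean follows as a by-product, and the ball need not be centered at the mean.

## 1 Introduction

Directions, unit quaternions and square roots of probability densities are all points of a sphere. Their natural average is the *Fréchet mean* (FM), which minimizes the mean squared geodesic distance to the data. When samples arrive one at a time, repeated minimization can be avoided by moving the current estimate a fraction $1/n$ of the way towards the $n^{th}$ sample. The convergence of this scheme is not obvious, because the Fréchet functional need not be convex on a ball of radius greater than $\pi/4$.

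Several analyses of such schemes are available. In [9], Sturm proved convergence in non-positively curved (NPC) spaces from a triangle comparison and a variance inequality. In [2], Arnaudon et al. treated stochastic gradient descent on Riemannian balls, including spherical balls of any radius below $\pi/2$. Their proof rests on the results of Afsari [1] that the FM is the only critical point in the ball and has a positive definite Hessian. In [7], Salehian et al. studied the scheme under the name *iFME*. They project it to a tangent plane, bound the induced weights by means of the angle bisector theorem and Chebyshev polynomials, and run two variance inductions. In [10], Yokota proved a strong law in CAT(1) spaces using a jointly convex function of Kendall [6]. Most recently, Boukhateb et al. [3] obtained $1/n$ rates in CAT($\kappa$) spaces for suitable step sizes, with tools that include a weighted distance and a stability theorem for geodesics.

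In this paper, we prove the main theorem of [7] by dividing an elementary inequality for the chordal distance by the height above the equator. The proof needs no comparison theorem, geodesically convex function, derivative of the Fréchet functional, variance inequality or uniqueness theorem. Its outline, a one-step inequality followed by an expectation and an induction, is Sturm's [9]. Dividing a squared chord by heights goes back to Kendall [6], and we claim no novelty for that device. The closest earlier analyses are [10] and [3, Section 5.2], which cover more general spaces. Our contribution is the short route on the sphere, with the weights and the constant of [7].

## 2 Geometry of the Hypersphere

Let $\mathbb S^k\subset\mathbb R^{k+1}$ be the unit sphere, with geodesic distance $d(y,z)=\cos^{-1}\langle y,z\rangle$. The Euclidean norm is $|\cdot|$, so that $|y-z|^2=2-2\cos d(y,z)\le d^2(y,z)$. Fix $C\in\mathbb S^k$ and $\phi\in[0,\pi/2)$, and put

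$$c=\cos\phi,\qquad h(y)=\langle y,C\rangle,\qquad B=\{y\in\mathbb S^k: h(y)\ge c\}.$$

Thus $B$ is the closed ball of radius $\phi$ about $C$. We call $h$ the *height*.

Let $m,x\in B$ and $\theta=d(m,x)<\pi$. The point with parameter $t\in[0,1]$ on the geodesic from $m$ to $x$ is

$$m\#_t x=am+bx,\qquad a=\frac{\sin((1-t)\theta)}{\sin\theta},\quad b=\frac{\sin(t\theta)}{\sin\theta}. \tag{1}$$

Here and below, quotients at $\theta=0$ are understood as limits. Concavity of the sine on $[0,\pi]$ gives $a\ge 1-t$ and $b\ge t$. Hence

$$h(m\#_t x)=a\,h(m)+b\,h(x)\ge(1-t)h(m)+tc\ge c, \tag{2}$$

and the geodesic stays in $B$.

For a random point $X$ of $B$, the Fréchet functional is $F(y)=E[d^2(X,y)]$. It is continuous, so it attains its minimum on $\mathbb S^k$. Let $\mu$ be *any* minimizer, and put $\sigma^2=F(\mu)$. It is known that $\mu$ is unique and lies in $B$ [1,5], but we do not assume this.

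Finally, the gnomonic projection $g(y)=y/h(y)$ maps the hemisphere $\{h>0\}$ onto the tangent plane $\{h=1\}$. For a random vector $\mathbf z$, we write $var[\mathbf z]=E|\mathbf z-E\mathbf z|^2$.

## 3 Weak Consistency of *iFME* on a Geodesic Ball

Let $X_1,X_2,\dots$ be independent copies of $X$. The *iFME* estimates are

$$M_1=X_1,\qquad M_n=M_{n-1}\#_{1/n}X_n. \tag{3}$$

By (2), they all lie in $B$. In an NPC space, their analysis starts from the inequality

$$d^2(m\#_tx,y)\le(1-t)\,d^2(m,y)+t\,d^2(x,y)-t(1-t)\,d^2(x,m).$$

We begin with a spherical substitute.

**Lemma 1 (Chord Inequality).** *Let $m,x\in B$, $y\in\mathbb S^k$ and $0\le t\le\frac12$. With $a$ as in (1),*

$$|m\#_tx-y|^2\le a\,|m-y|^2+t\,d^2(x,y)-t\left(1-\tfrac{11}{6}t\right)d^2(x,m). \tag{4}$$

*Proof.* Put $\rho=d(x,y)$. The inner product of (1) with $m$ gives $a+b\cos\theta=\cos(t\theta)$. Therefore

$$
\begin{aligned}
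|m\#_tx-y|^2&=2-2a\langle m,y\rangle-2b\cos\rho\\
&=a\,|m-y|^2+2b(\cos\theta-\cos\rho)+2(1-\cos(t\theta)).
\end{aligned}
$$

The last term is at most $t^2\theta^2$. Since $\frac{\sin r}{r}$ decreases on $[0,\pi]$, we have, for either order of $\theta$ and $\rho$,

$$2(\cos\theta-\cos\rho)=\int_\theta^\rho\frac{\sin r}{r}\,2r\,dr\le\frac{\sin\theta}{\theta}\,(\rho^2-\theta^2). \tag{5}$$

So the middle term is at most $s(\rho^2-\theta^2)$, where $s=\sin(t\theta)/\theta$. Finally, $t\ge s\ge t-\frac16t^3\theta^2\ge t-\frac56t^2$, because $t\theta^2\le\pi^2/2<5$. ∎

Inequality (5) expresses the well-known convexity of the squared arccosine, used for example in [4].

The obstacle to using (4) directly is that $a$ can exceed $1$, as it does for $t=\frac12$ and $\theta>2\pi/3$. However, the same factor $a$ multiplies the height in (2). We therefore measure the error by

$$V(m)=\frac{|m-\mu|^2}{h(m)},\qquad m\in B.$$

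**Theorem 1 (Weak Consistency).** *The FM $\mu$ is unique and lies in $B$, and $M_n\to\mu$ in mean square, hence in probability. Moreover, let $\mathbf x=g(X)$, $\mathbf m_n=g(M_n)$ and $p=\frac{1}{84}\cos\phi$. Then, for all $n\ge1$,*

$$var[\mathbf m_n]\le E|\mathbf m_n-g(\mu)|^2\le\frac{var[\mathbf x]}{n^p\cos^6\phi}. \tag{6}$$

The setting of [7] is the case $\mu=C$. We need two more lemmas. Lemma 2 gives the convergence, and Lemma 3 only translates it to the tangent plane.

**Lemma 2 (One Step).** *For every $m\in B$ and $n\ge2$,*

$$E[V(m\#_{1/n}X)]\le\left(1-\frac cn\right)V(m)+\frac{41\,\sigma^2}{6c^2\,n(n+5)}. \tag{7}$$

*Proof.* Put $t=1/n$, $m'=m\#_tX$ and $\ell=(1-t)h(m)+tc$. The number $\ell$ lies in $[c,1]$ and does not depend on $X$. From (2) and $h(m')\le h(m)+|m'-m|\le h(m)+\pi t$, we get

$$\frac{a\,h(m)}{h(m')}=1-\frac{b\,h(X)}{h(m')}\le1-ct,\qquad \ell\le h(m')\le\ell+5t .$$

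Now take $y=\mu$ in (4), divide by $h(m')$, apply these bounds and take expectations:

$$E[V(m')]\le(1-ct)V(m)+\frac t\ell\,F(\mu)-\beta F(m),\qquad \beta=\frac{t\left(1-\frac{11}{6}t\right)}{\ell+5t}>0. \tag{8}$$

The result follows because $F(m)\ge F(\mu)=\sigma^2$ and

$$\frac t\ell-\beta=\frac{t^2\left(5+\frac{11}{6}\ell\right)}{\ell(\ell+5t)}\le\frac{41\,t^2}{6c^2(1+5t)}=\frac{41}{6c^2\,n(n+5)}.\qquad ∎$$

**Lemma 3 (Projection).** *If $y,z\in\mathbb S^k$ have positive height, then*

$$d(y,z)\le|g(y)-g(z)|\le\frac{|y-z|}{h(y)h(z)}.$$

*Proof.* Assume $y\ne z$. The line through $g(y)$ and $g(z)$ is at a distance $r\ge1$ from the origin. Radial projection onto the sphere therefore does not lengthen the segment between them, which is the first inequality. Computing the area of the triangle $0,g(y),g(z)$ in two ways gives $r\,|g(y)-g(z)|=\sin d(y,z)/(h(y)h(z))$. The second inequality follows, since $\sin d(y,z)\le|y-z|$. ∎

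*Convergence (proof of Theorem 1).* Let $e_n=E[V(M_n)]$ and $A=\sigma^2/c^3$. We show by induction that

$$e_n\le A\,n^{-p}. \tag{9}$$

First, $e_1\le\sigma^2/c\le A$. For $n\ge2$, the sample $X_n$ is independent of $M_{n-1}$, so Lemma 2 applies conditionally on $M_{n-1}$. Bernoulli's inequality gives $(n-1)^p\le1+p(n-2)\le(n+5)/7$. Hence

$$e_n\le\frac{A}{(n-1)^p}\left(1-\frac cn+\frac{41c}{42n}\right)=\frac{A}{(n-1)^p}\left(1-\frac{2p}{n}\right)\le\frac{A}{n^p},$$

where the last step uses $1-2p/n\le e^{-2p/n}\le(1-1/n)^p$. This proves (9).

Since $h\le1$, we obtain $E|M_n-\mu|^2\le e_n\to0$. The points $M_n$ lie in the closed set $B$ and do not depend on which minimizer was chosen. Hence $\mu$ lies in $B$ and is unique.

The upper bound of Lemma 3 now gives

$$var[\mathbf m_n]\le E|\mathbf m_n-g(\mu)|^2\le E\left[\frac{V(M_n)}{h(M_n)h(\mu)^2}\right]\le\frac{e_n}{c^3}\le\frac{\sigma^2}{n^pc^6}.$$

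Let $z$ be the point of the hemisphere with $g(z)=E\mathbf x$. The lower bound of Lemma 3 gives $\sigma^2\le F(z)\le var[\mathbf x]$, and (6) follows. ∎

Theorem 1 concerns the estimator itself, whose weights in the tangent plane depend on the samples. Theorem 3 of [7] is worded for a linear recursion with weights $t_n$, and its proof treats these as fixed numbers in $[0,1]$. That proof produces the exponent $p_0=1-\log_2(1+(1-c)^2)$. For completeness we prove this reading too, independently of the above. The constant improves, and the exponent is at least $p_0$ because $\log_2(1+u)\ge u$ on $[0,1]$.

**Theorem 2 (Prescribed Weights).** *Let $\mathbf x_1,\mathbf x_2,\dots$ be independent copies of any random vector $\mathbf x$ with $0<var[\mathbf x]<\infty$. Let $\mathbf m_1=\mathbf x_1$ and $\mathbf m_n=(1-t_n)\mathbf m_{n-1}+t_n\mathbf x_n$, where the numbers $t_n\in[0,1]$ satisfy $\frac cn\le t_n\le\frac1{c^3n}$. Then, with $q=1-(1-c)^2$,*

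$$\frac{var[\mathbf m_n]}{var[\mathbf x]}\le\frac{1}{n^qc^4}\le\frac1{n^q\cos^6\phi}.$$

*Proof.* Call the ratio $v_n$, and let $P_n=\prod_{i=2}^n(1-q/i)\ge1/n$. We claim that $v_n\le c^{-3}P_n$. This is clear for $n=1$, and by induction

$$v_n=(1-t_n)^2v_{n-1}+t_n^2\le c^{-3}P_{n-1}\left[(1-t_n)^2+(n-1)c^3t_n^2\right].$$

If $t_n\le1/n$, the bracket is at most $1-\frac{1-(1-nt_n)^2}{n}\le1-\frac qn$. Otherwise, both $1-t_n$ and $(n-1)c^3t_n$ are at most $1-\frac1n\le1-\frac qn$, and the bracket is a convex combination of them. This proves the claim. By Bernoulli's inequality,

$$n^qP_n\le\prod_{i=2}^n\left(1-\frac qi\right)\left(1+\frac q{i-1}\right)=\prod_{i=2}^n\left(1+\frac{q(1-q)}{i(i-1)}\right)\le e^{1-q}\le e^{1-c}\le\frac1c.\qquad ∎$$

The exponent in Theorem 1 was taken small so that a single induction gives the constant $\cos^{-6}\phi$ from $n=1$ onwards. The actual decay is faster. We show in the Appendix that, in the setting of Theorem 1,

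$$E|\mathbf m_n-g(\mu)|^2\le\frac{14}{2c-q}\cdot\frac{var[\mathbf x]}{n^q\cos^6\phi}\qquad\text{whenever } 0<q\le1 \text{ and } q<2c. \tag{10}$$

At the cost of a constant factor, this gives the exponent $p_0$ for every $\phi$, and the exponent $1$ for $\phi<\pi/3$. Neither theorem depends on (10).

## 4 Conclusion

We proved the weak consistency of *iFME* and the variance bound of [7] for every distribution on a ball of radius less than $\pi/2$. In one geodesic step, the old squared chordal error and the old height are multiplied by the same factor, and the new sample adds height. Their ratio therefore contracts, and minimality of the FM bounds the remaining terms by $O(n^{-2})$ in expectation. None of the constants depends on the dimension.

## Appendix

We prove (10) by keeping the term $\beta(F(m)-\sigma^2)$ that was discarded after (8).

*Proof.* Let $\rho=d(X,\mu)\le2\phi<\pi$. The functional $F$ is smooth near $\mu$, so its gradient $-2E[\frac{\rho}{\sin\rho}(X-\mu\cos\rho)]$ at $\mu$ vanishes. Thus $E[\frac\rho{\sin\rho}X]=\lambda\mu$ for some real $\lambda$, and taking heights shows that $\lambda\ge c$. By (5) with $\theta$ and $\rho$ exchanged, for $m\in B$,

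$$F(m)-\sigma^2\ge2E\left[\tfrac{\rho}{\sin\rho}\langle X,\mu-m\rangle\right]=\lambda|m-\mu|^2\ge c\,h(m)V(m).$$

This is a variance inequality of the kind proved in [3,8].

Since $c\le\ell\le h(m)$, we have $\beta h(m)\ge t(1-\frac{11}6t)/(1+5t/c)\ge t-7t^2/c$. The discarded term is therefore at least $(ct-7t^2)V(m)$. Subtracting it from the right side of (7) and using $e_{n-1}\le A$, we get

$$e_n\le\left(1-\frac{2c}n\right)e_{n-1}+\frac{14A}{n^2},\qquad n\ge2 .$$

Put $K=14A/(2c-q)$, so that $e_1\le K2^{-q}$. If $e_{n-1}\le Kn^{-q}$, then $e_n\le Kn^{-q}(1-q/n)\le K(n+1)^{-q}$. Hence $e_n\le Kn^{-q}$ for all $n$, and Lemma 3 gives (10) exactly as it gave (6). ∎

## References

1. B. Afsari. Riemannian $L^p$ center of mass: existence, uniqueness, and convexity. *Proc. Amer. Math. Soc.*, 139(2):655–673, 2011.
2. M. Arnaudon, C. Dombry, A. Phan, and L. Yang. Stochastic algorithms for computing means of probability measures. *Stochastic Processes and their Applications*, 122(4):1437–1455, 2012.
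3. Y. Boukhateb, V.-E. Brunel, and A. J. Stromme. Geometry and barycenters in large CAT($\kappa$) spaces. arXiv:2610.17909, 2026.
4. B. Eltzner. Geometrical smeariness – a new phenomenon of Fréchet means. arXiv:1908.04233, 2019.
5. W. S. Kendall. Probability, convexity, and harmonic maps with small image I: uniqueness and fine existence. *Proc. London Math. Soc.*, 61(2):371–406, 1990.
6. W. S. Kendall. Convexity and the hemisphere. *J. London Math. Soc.*, 43(3):567–576, 1991.
7. H. Salehian, R. Chakraborty, E. Ofori, D. Vaillancourt, and B. C. Vemuri. An efficient recursive estimator of the Fréchet mean on a hypersphere with applications to medical image analysis. In *Mathematical Foundations of Computational Anatomy*, 2015.
8. C. Schötz. Weighted power Fréchet means in metric spaces with curvature bounded above. arXiv:2610.00501, 2026.
9. K.-T. Sturm. Probability measures on metric spaces of nonpositive curvature. In *Heat Kernels and Analysis on Manifolds, Graphs, and Metric Spaces*, 2003.
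10. T. Yokota. Law of large numbers in CAT(1)-spaces of small radii. *Calc. Var. Partial Differential Equations*, 57, 2018.
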